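\documentclass[letterpaper,11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,algorithm,algpseudocode,tcolorbox,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{fact}[lemma]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\CC}{\textsc{CC}}
\newcommand{\kCC}{\mbox{$k$-\textsc{CC}}}
\newcommand{\RS}{\textsc{Reseat}}

\title{How Much Randomness Does Online Correlation $k$-Clustering Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online correlation $k$-clustering, the vertices of a graph arrive one at a time and must be placed irrevocably in $k$ clusters, with as few disagreements as possible. Derakhshan, Ghasemi, Rajaraman, Wasim, and Wilson showed that for a uniformly random arrival order the best competitive ratio is $\Omega(\log k)$ and $O(\log^4 n)$. We determine how far their polylogarithmic guarantee extends when the order is less random, in two models.

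Suppose first that the arrival times are only \textbf{$q$-wise independent}. For $6\le q\le c\ln k$, where $c>0$ is an absolute constant, the optimal randomized ratio is $\Theta(q^2k^{1/\lfloor q/2\rfloor})$. It is thus polynomial in $k$ for constant $q$, although $8$-wise independence gives a constant ratio when the number of clusters is unrestricted. Suppose next that only the \textbf{first $\eps$ fraction} of the order is random, and an oblivious adversary chooses the rest. For large $k$ and $0<\eps\le0.99$, the optimal randomized ratio is $\Theta(\eps^{-1}\log^2k)$.

Both lower bounds hold for disjoint cliques. One algorithm, which knows only $k$, matches both on general graphs. For a uniformly random order it improves the ratio $O(\log^4n)$ to $O(\log^2k)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Correlation clustering (\CC), due to Bansal, Blum, and Chawla~\cite{BBC04}, groups items using only pairwise judgments of similarity. The input is a graph on $n$ vertices whose edges join the similar pairs. A partition of the vertices pays one unit for each \emph{disagreement}, that is, for each edge that it cuts and each non-edge that it keeps inside a part. When every cluster consumes a resource, it is natural to allow at most $k$ parts. The resulting problem is \emph{correlation $k$-clustering} (\kCC)~\cite{GG06,DGRWW26}.

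\smallskip
\noindent\textbf{Online Correlation $k$-Clustering.} In the online problem, each vertex arrives with its edges to earlier vertices and must be given a cluster at once. An adversarial order forces a competitive ratio of $\Omega(n)$~\cite{MSS10}. A uniformly random order is far easier. The \textsc{Pivot} algorithm~\cite{ACN08} is then $3$-competitive for \CC. For \kCC, Derakhshan, Ghasemi, Rajaraman, Wasim, and Wilson~\cite{DGRWW26} recently gave an $O(\log^4n)$-competitive algorithm. They proved a lower bound of $\Omega(\log k)$ for all algorithms, and of $\Omega(\log^2k)$ for \emph{non-splitting} algorithms, which keep every clique whole when the input is a union of disjoint cliques. They also raised the possibility that splitting cliques allows a better ratio.

Uniformity of the order is a strong assumption. A system that shuffles its input by hashing typically guarantees independence only for a bounded number of items at a time. Another system may be able to begin with a random sample while having no control over later arrivals. This leads to the question that we study.

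\begin{tcolorbox}
\begin{center}
\emph{How random must the arrival order be for \kCC\ to have a polylogarithmic competitive ratio?}
\end{center}
\end{tcolorbox}

We give matching lower and upper bounds for both relaxations. They show that the limit on the number of clusters makes the problem much more sensitive to the order.

\subsection{Our Results}

The models are defined in Section~\ref{sec:overview}. Algorithms may be randomized, the order does not depend on their coins, and all ratios are in expectation.

\paragraph{Lower Bound for Limited Independence.} An order is \emph{$q$-wise independent} if it sorts the vertices by timestamps, any $q$ of which are independent and uniform in $[0,1]$. Our main lower bound is polynomial in $k$ for every constant $q$.

\begin{theorem}\label{thm:lb-q}
There is a constant $c>0$ with the following property. Let $2\le q\le c\ln k$ and $r=\lfloor q/2\rfloor$. There are an instance of disjoint cliques with $O(k^2)$ vertices and $\opt=1$, and a $q$-wise independent order, on which every online algorithm for \kCC\ has expected cost $\Omega(q^2k^{1/r})$. Every non-splitting algorithm has expected cost $\Omega(q^2k^{2/r})$.
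\end{theorem}

The limit on the number of clusters is responsible for this bound, as we confirm in Appendix~\ref{app:cc}.

\begin{theorem}\label{thm:cc}
Unconstrained \CC\ has a deterministic algorithm that is $O(1)$-competitive under every $8$-wise independent order.
\end{theorem}

\paragraph{Lower Bound for a Random Prefix.} In an \emph{$\eps$-random-prefix} order, the first $\lceil\eps n\rceil$ arrivals are uniformly random and the rest are ordered by an adversary. This is the semi-online model of Lattanzi, Moseley, Vassilvitskii, Wang, and Zhou~\cite{LMVWZ21}, with the sample also presented online. They showed that the optimal semi-online ratio for \CC\ is $\Theta(1/\eps)$.

\begin{theorem}\label{thm:lb-eps}
Let $k$ be sufficiently large and $0<\eps\le0.99$. There are an instance of disjoint cliques with $\opt=1$, and an $\eps$-random-prefix order, on which every online algorithm for \kCC\ has expected cost $\Omega(\eps^{-1}\log^2k)$. Every non-splitting algorithm has expected cost $\Omega(\eps^{-2}\log^2k)$. Both bounds hold even if the algorithm sees the whole prefix before clustering it.
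\end{theorem}

So the $\Omega(\log^2k)$ bound of~\cite{DGRWW26} for non-splitting algorithms applies to \emph{all} algorithms once an adversary orders the last one percent of the input.

\paragraph{A Matching Algorithm.} In Section~\ref{sec:alg} we give an algorithm, \RS, that attains both lower bounds on general graphs. It runs in polynomial time and is not told $n$, $q$, $\eps$, or the timestamps.

\begin{theorem}\label{thm:ub}
For every $k\ge2$, on general graphs, the competitive ratio of \RS\ is
\begin{enumerate}[label=(\alph*),nosep]
\item $O(q^2k^{1/\lfloor q/2\rfloor})$ under every $q$-wise independent order with $q\ge6$;
\item $O(\eps^{-1}\log^2k)$ under every $\eps$-random-prefix order with $0<\eps\le1$.
\end{enumerate}
\end{theorem}

All hidden constants are absolute. We note three consequences. First, a ratio polylogarithmic in $k$ is possible under $q$-wise independence if and only if $q=\Omega(\log k/\log\log k)$. Second, splitting cliques provably helps in these models. For constant $q\ge6$, forbidding it at least squares the optimal ratio, up to a constant factor. Third, taking $\eps=1$ improves the $O(\log^4n)$ bound of~\cite{DGRWW26} to $O(\log^2k)$, which does not depend on $n$.

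We do not claim tightness outside the stated ranges. In particular, we prove no matching upper bound for $q\le5$, and no new lower bound for the uniformly random order itself.

\subsection{Related Work}

\paragraph{Correlation $k$-clustering.} Giotis and Guruswami~\cite{GG06} gave an offline approximation scheme for fixed $k$. The closest work to ours is~\cite{DGRWW26}, which also gives an offline constant-factor approximation for all $k$. Our hard graphs are theirs, with a different clique size. We also use their observations that a singleton looks like the first vertex of a clique, and that one mistake costs about the size of a clique. What we add is an argument that forces many mistakes, together with orders that hide much larger cliques.

\paragraph{Online setting.} Besides random orders and samples, the lower bound of~\cite{MSS10} has been circumvented by allowing vertices to change clusters~\cite{CLMP22}. Davies, Moseley, and Newman~\cite{DMN26} use a sample to handle $\ell_p$ objectives. These papers do not limit the number of clusters. Our algorithm borrows the use of private random ranks from min-wise hashing~\cite{BCFM00} and dynamic versions of \textsc{Pivot}~\cite{BDHSS19}. Its rule for allocating clusters is a form of the randomized marking algorithm for paging of Fiat et al.~\cite{FKLMSY91}, whose lower bound also guided ours.

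\paragraph{Weakly random orders.} Kesselheim, Kleinberg, and Niazadeh~\cite{KKN15} studied secretary problems under orders that look uniform on every small set of items; see also the survey~\cite{GS20}. Limited independence is well studied for min-wise hashing and maximum load~\cite{Ind01,KS15}. Peled, Yadin, and Yehudayoff~\cite{PYY11} gave nearly tight bounds on the probability that $q$-wise independent bits all equal one. Lemma~\ref{lem:bits} is a variant of their lower bound. We prove it directly because we need to control a second outcome as well.

\section{Technical Overview}\label{sec:overview}

\paragraph{Online \kCC.} A $k$-clustering of a graph $G$ is a partition of its vertices into $k$ parts, which may be empty. Its cost is its number of disagreements, and $\opt$ is the least cost of a $k$-clustering. An online algorithm knows the vertices only by their positions in the order. After each arrival it sees the graph induced by the vertices so far, and it irrevocably assigns the new vertex to a cluster. It is $\alpha$-competitive for a class of random orders if its expected cost is at most $\alpha\cdot\opt$ for every graph and every order in the class.

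\paragraph{Arrival Models.} In a $q$-wise independent order, the joint law of the timestamps may depend on $G$. In an $\eps$-random-prefix order, the first $\lceil\eps n\rceil$ vertices are the first entries of a uniformly random permutation. The order of the others may depend on $G$ and on this prefix. In both models, the algorithm's own coins are fully random and independent of the order.

\subsection{Lower Bounds}

Let $H(k,m)$ consist of $k-1$ disjoint cliques of size $m\ge2$ and two singletons. It has $k+1$ components, and $\opt=1$. Suppose that at some moment every component has appeared, but $N$ of the cliques have shown only one vertex. Some component lacks a cluster of its own. If it is a clique, then its later vertices either keep causing disagreements or displace another component. This continues until the algorithm displaces a true singleton, which it is unlikely to do while many cliques still look like singletons. We show that it makes $\Omega(\min\{m,\log N\})$ mistakes, each costing $\Omega(m)$.

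In a uniformly random order, cliques of size much more than $\log k$ are unlikely to stay hidden until half of the input has arrived. Under $q$-wise independence, we can hide $2^{\Omega(q)}$ cliques of size $\Omega(qk^{1/r})$ for this long. A random prefix misses about $\sqrt k$ cliques of size $\Theta(\eps^{-1}\log k)$, and the adversary then shows one vertex of each.

\subsection{The Matching Algorithm}

The usual analysis of \textsc{Pivot} uses the fact that the next pivot is uniform given the entire past. This fails in both of our models. We therefore prove a guarantee for \emph{every fixed order} (Theorem~\ref{thm:master}). It charges each disagreement of the optimum according to how much the optimal clusters still grow after the disagreement appears. Theorem~\ref{thm:ub} then follows from simple tail bounds.

\RS\ has two layers. The first forms an unlimited number of \emph{groups}, using private random ranks in place of a random order. The second cuts each group into \emph{blocks} of sizes $1,2,4,\dots$ and gives distinct clusters to the first $k$ blocks of each size. A block stays with its predecessor if it can, and otherwise picks a random available cluster. Vertices of the remaining blocks go to a least loaded cluster.

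\subsection{Preliminaries: A Concentration Inequality}

\begin{fact}\label{fact:tail}
Let $r\ge3$ be an integer. Let $Y$ be either hypergeometric or a sum of $2r$-wise independent indicators, and suppose that $\E[Y]\ge\mu>0$. Then $\Pr[Y<\mu/2]\le(32r/\mu)^r$.
\end{fact}

It suffices to check this when $\mu=\E[Y]\ge32r$. For $2r$-wise independent indicators, Bellare and Rompel~\cite[Lemma 2.3]{BR94} prove that $\Pr[|Y-\mu|\ge A]\le8\big((2r\mu+4r^2)/A^2\big)^r$, and we take $A=\mu/2$. In the hypergeometric case, the Chernoff bound for sampling without replacement~\cite{Hoe63} gives $e^{-\mu/8}\le(8r/\mu)^r$.

\section{Lower Bounds for Weakly Random Orders}\label{sec:lb}

Both lower bounds come from the following lemma.

\begin{lemma}[Hidden cliques force many mistakes]\label{lem:chase}
There is a constant $N_0$ such that the following holds for $N\ge N_0$ and $m\ge16$. Fix $t_0$ and a set $D\subseteq\{1,\dots,t_0\}$ of $N+2$ positions. Suppose that a random order of $H(k,m)$ has these properties.
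\begin{enumerate}[label=(\roman*),nosep]
\item Every component has a vertex among the first $t_0$ arrivals.
\item The vertices at the positions in $D$ are isolated in the graph revealed at step $t_0$. Given that graph, the two singletons occupy a uniformly random pair of positions in $D$.
\item Given the first $t_0$ arrivals, the other vertices arrive in uniformly random order.
\end{enumerate}
Then every online algorithm has expected cost $\Omega(m\cdot\min\{m,\ln N\})$, and every non-splitting algorithm has expected cost at least $m^2/2$. This holds even if the algorithm sees the first $t_0$ arrivals before placing any of them.
\end{lemma}

\begin{proof}
Fix the algorithm's coins. At step $t_0$, two vertices from different components share a cluster. Choose such a pair as a function of the revealed graph. By (ii), it contains a singleton with probability at most $4/(N+2)$. If it does not, a non-splitting algorithm pays at least $m^2$. This proves the second claim.

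\smallskip\noindent\emph{A matching of disagreements.} Process the vertices in order of arrival. Match each one to the earliest unmatched vertex before it with which it forms a disagreement, if there is one. Suppose that $\{u,v\}$ is a matched pair and $u$ belongs to a clique. Every vertex $w\ne u,v$ of this clique disagrees with $u$ or with $v$. Indeed, if $w$ agrees with $u$, then it is in the same cluster and the same component as $u$, so it disagrees with $v$. At most one matched pair has no clique vertex, and a disagreement touches at most two matched pairs. Hence, if at least $K$ vertices are matched, the cost is at least $(K/2-1)(m-2)/2$. It remains to show that this happens with probability at least $1/2$ for
\[
K=\big\lfloor\min\{m/2,\ (\ln N)/8\}\big\rfloor .
\]

Start a clock after step $t_0$, and let each remaining vertex arrive after an independent exponential time of mean $1$. This realizes (iii). Put $T=(\ln N)/(2m)$. Let $\sigma\ge0$ be the first clock time at which either a singleton is matched or at least $K$ vertices are matched.

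\smallskip\noindent\emph{The matching grows quickly.} The unmatched vertices have no disagreement among them, so they come from at most $k$ components. By (i), there is therefore always a component all of whose arrived vertices are matched. Call such a component \emph{displaced}. Before time $\sigma$, a displaced component is a clique with fewer than $K\le m/2$ arrived vertices. So arrivals into displaced components occur at rate at least $m/2$. For each such arrival, the preceding vertex of its clique is matched, and these preceding vertices are distinct. If $\sigma>T$, there are thus fewer than $K$ such arrivals by time $T$. Comparing with a Poisson process of rate $m/2$ and using Chebyshev's inequality,
\[
\Pr[\sigma>T]\le\Pr\big[\mathrm{Poisson}(\tfrac14\ln N)<\tfrac18\ln N\big]\le16/\ln N .
\]

\smallskip\noindent\emph{The singletons stay hidden.} Call a position in $D$ \emph{live} while its vertex has no arrived neighbor. Each of the $N$ clique vertices in $D$ is live at time $T$ with probability $e^{-(m-1)T}\ge N^{-1/2}$, independently. So at least $\sqrt N/2$ positions are live throughout $[0,T]$, except with probability at most $4/\sqrt N$.

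Given everything observed up to any moment, the singletons are a uniformly random pair of live positions. This follows from (ii), because the later observations have the same likelihood for each such pair. List the matched vertices in the order in which they are matched. This list is determined by the observations. For $i\le K$, consider the moment at which the $i$th is matched, or time $0$ if that is later. If at least $\sqrt N/2$ positions are then live, it is a singleton with conditional probability at most $4/\sqrt N$.

Altogether, with probability at least $1-16/\ln N-4(K+1)/\sqrt N\ge1/2$, we have $\sigma\le T$ and at least $K$ vertices are matched at time $\sigma$.
\end{proof}

\subsection{Lower Bound for Limited Independence}

We need fair bits with limited independence that often contain exactly one $1$, but almost never contain none.

\begin{lemma}[Bits with a single one]\label{lem:bits}
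Let $r\ge1$ and $a\ge2$ be integers, and let $m=4ra^2$. There are $m$ fair bits, $(2r+1)$-wise independent, whose sum $Y$ satisfies
\[
\Pr[Y=1]\ge\tfrac12(150a)^{-2r}\qquad\text{and}\qquad\Pr[Y=0]=2^{-m}.
\]
\end{lemma}

\begin{proof}
We choose the law of $Y$ and then put the ones in a uniformly random set of $Y$ places. Any $j$ given bits then all equal one with probability $\E\binom Yj/\binom mj$. So it suffices that $Y$ have the same first $2r+1$ moments as the binomial law $\beta=\mathrm{Bin}(m,1/2)$.

For $0\le s<a$ and $-r\le j\le r$, let $x_{s,j}=m/2+s+ja$. These integers are distinct, and each is at distance $z\le2ra\le m/4$ from $m/2$. Using $\beta(m/2)\ge1/\sqrt{2m}$ and $\sqrt{8r}\le3^r$, we get
\begin{equation}\label{eq:binom}
\beta(x_{s,j})\ge\frac{(1-2z/m)^z}{\sqrt{2m}}\ge\frac{e^{-4z^2/m}}{\sqrt{2m}}\ge\frac{(3e^4)^{-r}}a .
\end{equation}
By Lagrange interpolation, every polynomial $f$ of degree at most $2r$ satisfies $f(1)=\sum_jL_{s,j}f(x_{s,j})$ for each $s$, where
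\begin{equation}\label{eq:lagrange}
L_{s,j}=\prod_{i\ne j}\frac{1-x_{s,i}}{x_{s,j}-x_{s,i}},\qquad
|L_{s,j}|\le\frac{(m/a)^{2r}}{(r+j)!\,(r-j)!}\le\frac{(4ra)^{2r}}{(r!)^2}\le(4ea)^{2r}.
\end{equation}
Write $\delta_x$ for the unit mass at $x$, and define
\[
\beta'=\beta+(150a)^{-2r}\Big(\delta_1-\frac1a\sum_{s,j}L_{s,j}\,\delta_{x_{s,j}}\Big).
\]
The added term annihilates every polynomial of degree at most $2r$. Since $48e^6<150^2$, the bounds \eqref{eq:binom} and \eqref{eq:lagrange} show that $\beta'$ is nonnegative. Thus $\beta'$ is a probability law with the same first $2r$ moments as $\beta$.

Let the law of $Y$ be the average of $\beta'$ and its reflection about $m/2$. This preserves the first $2r$ moments, and it makes the central moment of order $2r+1$ vanish, as it does for $\beta$. The mass at $1$ is as claimed, and the masses at $0$ and $m$ have not changed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-q}]
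Let $A$ be a large constant, and then choose $c$ small in terms of $A$. Put $a=\lfloor k^{1/(2r)}/A\rfloor$ and $m=4ra^2$. Since $k^{1/(2r)}\ge e^{1/c}\ge2A$, we have $a\ge2$ and
\[
rk^{1/r}/A^2\le m\le4rk^{1/r}/A^2=O(k).
\]
Writing $x=(\ln k)/r\ge2/c$, we also have $m\ge e^x(\ln k)/(xA^2)\ge3\ln k$.

Take the graph $H(k,m)$. Draw the bits of Lemma~\ref{lem:bits} independently for each clique, and draw an independent fair bit for each singleton. Call a vertex \emph{early} if its bit is $1$. Independently, give each early vertex a uniform timestamp in $[0,1/2]$ and each other vertex a uniform timestamp in $[1/2,1]$. Since $q\le2r+1$, the resulting order is $q$-wise independent.

Let $N$ be the number of cliques with exactly one early vertex. It is binomial, with mean at least $\frac{k-1}2(150a)^{-2r}\ge\frac14(A/150)^{2r}$. For large $A$, Chebyshev's inequality gives $N\ge\max\{N_0,e^r\}$ with probability at least $0.9$. Every clique has an early vertex with probability at least $1-k2^{-m}\ge0.9$. Independently, both singletons are early with probability $1/4$. So all three events hold with probability at least $1/5$.

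Condition on any bits for which they hold. The early vertices arrive in uniformly random order, followed by the others in an independent uniformly random order. Let $t_0$ be the number of early vertices, and condition further on the set $D$ of positions that are isolated at step $t_0$. Lemma~\ref{lem:chase} applies, and $\min\{m,\ln N\}\ge r$. The expected cost is therefore $\Omega(mr)=\Omega(q^2k^{1/r})$. For a non-splitting algorithm it is $\Omega(m^2)=\Omega(q^2k^{2/r})$.
\end{proof}

\subsection{Lower Bound for a Random Prefix}

\begin{proof}[Proof of Theorem~\ref{thm:lb-eps}]
Take $H(k,m)$ with $m=\lfloor(\ln k)/(11\eps)\rfloor$, and fix one representative vertex in each component. The adversary lists the representatives in uniformly random order, followed by all other vertices in uniformly random order. The vertices outside the prefix arrive in the order of this list. The list is independent of the prefix.

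For large $k$ we have $m\ge16$, $\eps n\ge k$, and $m\le n/(k-1)$. Hence the prefix misses a given set of $x\le m$ vertices with probability
\[
\prod_{i=0}^{x-1}\Big(1-\frac{\lceil\eps n\rceil}{n-i}\Big)\ge(1-1.001\eps)^x\ge e^{-5.5\eps x},
\]
where we used $\eps\le0.99$. So it misses both singletons with probability at least $e^{-11}$, and it misses each clique with probability at least $k^{-1/2}$. The factors in the product decrease with $i$, so the events of missing two different cliques are negatively correlated. By Chebyshev's inequality, the number $N$ of missed cliques is at least $\sqrt k/3$ with probability $1-O(k^{-1/2})$.

With probability $\Omega(1)$, then, the prefix misses both singletons and $N\ge\sqrt k/3$. Condition on such a prefix. Let $t_0$ be the position of the last representative, and condition on the set $D$ of positions of the representatives of missed components. Lemma~\ref{lem:chase} applies, and $\min\{m,\ln N\}=\Omega(\log k)$. This gives both bounds.
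\end{proof}

\section{A Matching Algorithm for General Graphs}\label{sec:alg}

\subsection{The \RS\ Algorithm}

Let $\Gamma(v)$ be the set of neighbors of $v$ that arrive before it. Every vertex permanently \emph{joins} one group. Every arrived vertex also \emph{holds} one group, which it offers to later vertices. The held group may be empty, need not contain its holder, and may be replaced later. No group ever has two holders at once.

Let $\pos(v)$ be the size of $v$'s group just after $v$ joins it. For a group $X$ and a \emph{level} $h\ge0$, the \emph{block} $(X,h)$ consists of the members with $2^h\le\pos(v)<2^{h+1}$. It \emph{opens} when the first of them arrives. Each of the $k$ clusters has one \emph{seat} at every level, and a block that takes a seat keeps it. A vertex whose block has no seat is a \emph{guest}. The \emph{load} of a cluster is its number of guests plus the sum of $2^h$ over the levels $h$ of its occupied seats.

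\begin{algorithm}[ht]
\caption{\RS, on the arrival of $v$}
\begin{algorithmic}[1]
\State Draw an independent uniform rank $\rho(v)\in[0,1]$
\If{$\Gamma(v)=\emptyset$} $v$ starts a new group and holds it
\Else
 \State Let $u$ have the lowest rank in $\Gamma(v)$, and let $X'$ be the group held by $u$
 \State If $|X'|\le2|\Gamma(v)|$, then $v$ joins $X'$; otherwise $v$ is \emph{rejected} and starts a new group
 \If{$\rho(v)<\rho(u)$} $v$ holds the group that it is in, and $u$ now holds a new empty group
 \Else{} $v$ holds a new empty group
 \EndIf
\EndIf
\State Let $(X,h)$ be the block of $v$
\If{$v$ opens $(X,h)$ and some seat of level $h$ is free}
 \If{$h\ge1$ and $(X,h-1)$ is seated in a cluster whose level-$h$ seat is free} $(X,h)$ takes that seat
 \Else{} $(X,h)$ takes a uniformly random free seat of level $h$
 \EndIf
\EndIf
\State If $(X,h)$ is seated, assign $v$ to its cluster; otherwise assign $v$ to a cluster of least load
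\end{algorithmic}
\end{algorithm}

A block of level $h\ge1$ that takes a random seat is said to \emph{move}.

\subsection{Preliminaries: Definitions and Notation}

Fix the graph and the order, and name the vertices $1,\dots,n$ by their arrival times. For a vertex set $Z$, write $Z_t=Z\cap\{1,\dots,t\}$. From now on a group is identified with its final set of members. Fix an optimal $k$-clustering. We call its $k$ sets \emph{parts} and its disagreements \emph{bad pairs}. Let $Q(v)$ be the part of $v$, and put
\[
y(v)=|Q(v)_v|,\qquad b(v)=|\Gamma(v)\,\triangle\,Q(v)_{v-1}|,\qquad B(t)=\sum_{v\le t}b(v).
\]
Thus $b(v)$ counts the bad pairs whose later vertex is $v$, and $B(n)=\opt$.

\begin{definition}[Remaining growth]
For a part $Q$, let $g_Q(t)=(|Q|+1)/(|Q_t|+1)$. Sort these $k$ numbers as $g_{(1)}(t)\ge\dots\ge g_{(k)}(t)$, and put
\[
\Psi(t)=\sum_{i=1}^k\frac{g_{(i)}(t)}i .
\]
\end{definition}

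The function $\Psi$ is nonincreasing. It is at least every $g_Q$, and at least $\sum_{i\le k}1/i$.

\begin{theorem}\label{thm:master}
For every graph and every fixed order, the expected cost of \RS\ is $O\big(\sum_vb(v)\Psi(v)\big)$.
\end{theorem}

The next definitions track how the groups deviate from the parts. Let $S(v)=\Gamma(v)\cup Q(v)_{v-1}$ and $s(v)=|S(v)|$. Call $v$ \emph{irregular} if $s(v)>0$ and either $b(v)\ge s(v)/4$ or the lowest-ranked vertex of $S(v)$ lies in $\Gamma(v)\triangle Q(v)_{v-1}$. Otherwise $v$ is \emph{regular}. If $s(v)>0$, then
\begin{equation}\label{eq:irregular}
\Pr[v\text{ is irregular}]\le4b(v)/s(v).
\end{equation}
The \emph{leader} of a part is its lowest-ranked arrived vertex, and its \emph{main group} is the group held by its leader. Distinct parts have distinct main groups at any given time. If $v$ is regular and $s(v)>0$, then the vertex $u$ chosen by $v$ is the current leader of $Q(v)$. Moreover, both $|\Gamma(v)|$ and $y(v)-1$ then lie in $(\frac34s(v),s(v)]$.

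\begin{definition}[Resets, lost vertices, and prices]
A part $Q$ is \emph{reset} at step $v$ in the following three cases:
\begin{enumerate}[label=(R\arabic*),nosep,leftmargin=3em]
\item $v\in Q$ is irregular and becomes the leader of $Q$;
\item $v\notin Q$, the vertex $u$ chosen by $v$ is the leader of $Q$, and $\rho(v)<\rho(u)$;
\item $v\in Q$ is regular, is rejected, and becomes the leader of $Q$.
\end{enumerate}
Irregular vertices and rejected vertices are \emph{lost} on arrival. When $Q$ is reset at step $t$, all vertices of $Q_t$ that are not yet lost become lost. Let $\lambda(w)$ be the step at which $w$ is lost. The \emph{price} $p(w)$ of a lost vertex is $s(w)+1$ if $w$ is irregular, and $|Q(w)_{\lambda(w)}|$ otherwise. Put
\[
P(t)=\sum_{w:\,\lambda(w)\le t}p(w),\qquad W=\sum_{w\text{ lost}}p(w)\,\Psi(\lambda(w)).
\]
\end{definition}

A regular vertex that is not rejected joins or creates the main group of its part, and holds that group if it becomes the leader. So an existing main group is replaced only at a reset. Consequently, \emph{at all times, the arrived vertices of $Q$ that are not lost lie in the main group of $Q$.}

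Every vertex satisfies $\pos(w)\le2|\Gamma(w)|+1\le2s(w)+1$, which is at most $3y(w)$ if $w$ is regular. Hence every lost vertex satisfies
\begin{equation}\label{eq:price}
y(w)\le|Q(w)_{\lambda(w)}|\le p(w)\qquad\text{and}\qquad\pos(w)\le3p(w).
\end{equation}

We will repeatedly use summation by parts in the following form. If nonnegative numbers $a_t,a'_t$ satisfy $\sum_{i\le t}a_i\le\sum_{i\le t}a'_i$ for all $t$, then
\begin{equation}\label{eq:abel}
\sum_ta_t\Psi(t)\le\sum_ta'_t\Psi(t).
\end{equation}
This holds because $\Psi$ is nonnegative and nonincreasing.

\subsection{Analysis of \RS}

We first bound $\E[W]$. We then fix the ranks and show that the expected cost is $\opt+O(W)$.

\subsubsection{Bound on the Total Price}

\begin{lemma}[Bad pairs pay for lost vertices]\label{lem:price}
For every $t$, we have $\E[P(t)]=O(B(t))$. Consequently $\E[W]=O\big(\sum_vb(v)\Psi(v)\big)$.
\end{lemma}

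\begin{proof}
The second claim follows from the first by \eqref{eq:abel}, since $\Psi$ does not depend on the ranks. For the first, we consider each way of losing vertices at a step $v\le t$. Write $b,s,y$ for $b(v),s(v),y(v)$.

\smallskip\noindent\emph{Irregular vertices.} By \eqref{eq:irregular}, the expected price from $v$ being irregular is at most $4b(s+1)/s\le8b$.

\smallskip\noindent\emph{Resets of type (R1).} The regular vertices lost in such a reset have total price at most $y^2$. If $b\ge s/4>0$, then $v$ becomes the leader with probability $1/y$, so the expected price is at most $y\le8b$. If $b<s/4$, then $y\ge2$. A reset then requires that, for one of the $b$ vertices $z\in\Gamma(v)\triangle Q_{v-1}$, the two lowest ranks in $Q_v\cup\{z\}$ belong to $v$ and $z$. This has probability at most $2b/(y(y-1))$, so the expected price is at most $4b$.

\smallskip\noindent\emph{Resets of type (R2).} Here $\{u,v\}$ is a bad pair, so there are at most $b$ candidates for $u$. Fix one, and let $x=|Q(u)_v|$. In $Q(u)_v\cup\{v\}$, the lowest rank must belong to $v$ and the next to $u$. This has probability $1/(x(x+1))$, and the price is at most $x^2$. The expected price is at most $b$.

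\smallskip\noindent\emph{Rejected regular vertices and resets of type (R3).} For each part $Q$, cut the steps $1,\dots,t$ into \emph{epochs}, ending an epoch just after each reset of $Q$. Fix an epoch. Let $x$ be the number of vertices outside $Q$ in the main group of $Q$ when the epoch begins, with $x=0$ in the first epoch. Let $f$ be the number of vertices outside $Q$ that join this main group during the epoch. If a regular vertex $v\in Q$ is rejected during the epoch, then
\[
(y-1)+x+f>2|\Gamma(v)|>\tfrac32(y-1),
\]
so $y\le2(x+f)$. These vertices have distinct values of $y$. Together with a reset of type (R3) that may end the epoch, they account for a price of at most $8(x+f)^2\le16x^2+16f^2$.

The $f$ vertices that join from outside $Q$ are irregular, and they have distinct positions in one group. By \eqref{eq:price}, $f^2$ is at most $6$ times their total price. Each vertex is counted in at most one epoch of one part. So the sum of $f^2$ over all epochs has expectation $O(B(t))$.

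Finally, $x=0$ unless the epoch follows a reset of type (R1) by a vertex $v$ whose rank is below all ranks in $S(v)$. In that case $x\le2s$. Whether $v$ is irregular depends only on the relative ranks within $S(v)$. So by \eqref{eq:irregular}, this case has probability at most $4b/(s(s+1))$. It contributes at most $16b$ to the expected sum of $x^2$.
\end{proof}

\subsubsection{Bounds on Group Sizes}

From here until the end of the proof of Theorem~\ref{thm:master}, we fix the ranks. This determines the groups, the prices, and which blocks are seated, since the seated blocks are the first $k$ to open at each level.

Let $\mu_Q(t)$ and $f_X(t)$ count the vertices of the part $Q$ and of the group $X$ that are lost by step $t$. Let $F_h(t)$ be the number of groups with $f_X(t)\ge2^{h-1}$.

\begin{lemma}[Few blocks are unseated]\label{lem:counts}
For every $t$,
\[
\sum_Q\mu_Q(t)^2\le2P(t),\qquad\sum_Xf_X(t)^2\le6P(t),\qquad\sum_{h\ge0}4^hF_h(t)\le32P(t).
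\]
At most $\#\{Q:|Q_t|\ge2^{h-1}\}+F_h(t)$ blocks of level $h$ open by step $t$. In particular, at most $F_h(t)$ of them are unseated.
\end{lemma}

\begin{proof}
The values $y(w)$ are distinct within a part, and the values $\pos(w)$ are distinct within a group. So \eqref{eq:price} gives the first two inequalities. A group contributes at most $\frac43(2f_X(t))^2$ to the third sum, which gives the third.

Suppose that $|X_t|\ge2^h$ and $X$ is not counted by $F_h(t)$. Then more than $2^{h-1}$ members of $X_t$ are not lost by step $t$. They all belong to the one part whose main group is $X$ at that time. Distinct groups give distinct parts.
\end{proof}

If a group $X$ has a member that is never lost, let $Q(X)$ be that member's part, and put $\mu_X=\mu_{Q(X)}(n)$ and $g_X=g_{Q(X)}$. The never-lost vertices of $X$ are then exactly those of $Q(X)$, so distinct groups get distinct parts. For any other group, put $Q(X)=\emptyset$, $\mu_X=0$, and $g_X=1$. In both cases let $f_X=f_X(n)$ and $\nu_X=\mu_X+f_X$.

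\begin{lemma}[Groups grow like parts]\label{lem:size}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If $x\ge\max\{\nu_X,|X_t|,1\}$, then $|X|\le4x\,g_X(t)$.
\item $\sum_X\nu_X|X|=O(W)$.
\item There are $O(W)$ vertex pairs that share a group but not a part, or a part but not a group.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $Q=Q(X)$. We have $|X|\le f_X+|Q|$ and $|Q_t|\le\mu_X+|X_t|\le2x$. Hence $|X|\le x+(2x+1)g_X(t)\le4x\,g_X(t)$.

(b) By \eqref{eq:price}, every lost vertex $w$ satisfies $|Q(w)|\le2p(w)\Psi(\lambda(w))$. Therefore
\begin{equation}\label{eq:muQ}
\sum_Q\mu_Q(n)\,|Q|\le2W .
\end{equation}
With $Q=Q(X)$, we have $f_X\le\mu_X+|X\setminus Q|$, and so
\[
\nu_X|X|\le\nu_X^2+2\mu_X|Q|+|X\setminus Q|\cdot|Q|.
\]
The first two terms sum to $O(W)$ by Lemma~\ref{lem:counts} and \eqref{eq:muQ}, since $P(n)\le W$.

For the last term, assume $Q\ne\emptyset$ and take $w\in X\setminus Q$. This vertex is lost at some step. No never-lost vertex of $Q$ arrives at a step $t$ with $w<t\le\lambda(w)$. Indeed, just before such a step $X$ would be the main group of both $Q(w)$ and $Q$. So all never-lost vertices of $Q_{\lambda(w)}$ precede $w$ in $X$, which gives $|Q_{\lambda(w)}|+1\le\mu_X+\pos(w)$. At most $\mu_X$ choices of $w$ have $\pos(w)\le\mu_X$, and \eqref{eq:muQ} covers their contribution. For each of the others, $|Q|\le2\pos(w)\,g_Q(\lambda(w))\le6p(w)\Psi(\lambda(w))$. These contribute at most $6W$ in total.

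(c) Each such pair contains a lost vertex. So there are at most $\sum_Xf_X|X|+\sum_Q\mu_Q(n)|Q|=O(W)$ of them.
\end{proof}

\subsubsection{Bounds on Moves and Guests}

Let $M$ be the sum of $2^h|X|$ over all blocks $(X,h)$ that move.

\begin{lemma}[Moves are cheap]\label{lem:moves}
Over the random choices of seats, $\E[M]=O(W)$.
\end{lemma}

\begin{proof}
Moves with $2^h\le\nu_X$ contribute at most $\sum_X2\nu_X|X|=O(W)$. By Lemma~\ref{lem:size}(a), any other move contributes at most $4\cdot4^hg_X(t)$, where $t$ is the step at which the block opens.

Fix $h\ge1$ and condition on the seats chosen at lower levels. These do not depend on the choices at level $h$. Consider the seated blocks of level $h$ in order of opening. If $(X,h-1)$ is seated, call its cluster the \emph{ticket} of $(X,h)$. Tickets are distinct. A block without a ticket always moves.

Suppose that a block with a ticket opens when $i$ seats of level $h$ are free and $d$ ticketless blocks have been seated. We claim that it moves with probability $d/(d+i)$; this is the calculation in the lost boarding pass problem~\cite{HL19}. Exactly $d+i$ clusters are not tickets of earlier blocks of this level. All other clusters have their level-$h$ seat occupied, so exactly $d$ of these $d+i$ do. The process at level $h$ has so far treated these $d+i$ clusters symmetrically, and the new ticket is one of them. This proves the claim.

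Since $d/(d+i)\le d/i$, we may charge $g_X(t)/i$ to each of the $d$ earlier ticketless blocks. Consider a ticketless block that opens at step $t'$. The later blocks that charge it have distinct groups and distinct values $i\in\{1,\dots,k\}$, and $g_X(t)\le g_X(t')$. By the rearrangement inequality, those with $Q(X)\ne\emptyset$ charge at most $\Psi(t')$ in total. The others charge at most $\sum_{i\le k}1/i\le\Psi(t')$. Its own move adds at most $\Psi(t')$. Therefore
\[
\E[M]\le O(W)+12\sum4^h\,\Psi(t'),
\]
where the sum runs over the seated ticketless blocks of all levels $h\ge1$.

The predecessor of such a block is unseated. So at most $F_{h-1}(t)$ of them open at level $h$ by step $t$. Lemma~\ref{lem:counts} gives $\sum_{h\ge1}4^hF_{h-1}(t)=O(P(t))$, and \eqref{eq:abel} completes the proof.
\end{proof}

For a guest $v$, let $\ell(v)$ be the load of its cluster just before it is placed. Then $\ell(v)\ge1$, because all seats at the level of its block are occupied.

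\begin{lemma}[Guests are cheap]\label{lem:guests}
For every choice of seats, $\sum_{v\text{ guest}}(\pos(v)+\ell(v))\,\Psi(v)=O(W)$.
\end{lemma}

\begin{proof}
By \eqref{eq:abel}, it suffices to fix $t$ and show that $\sum\pos(v)$ and $\sum\ell(v)$ are $O(P(t))$. Here and below, the sums run over guests $v\le t$. There are at most $2^hF_h(t)$ such guests at level $h$. Thus $\sum\pos(v)\le2\sum_h4^hF_h(t)=O(P(t))$.

Next we show that $\sum y(v)=O(P(t))$. If $v$ is lost on arrival, then $y(v)\le p(v)$. Otherwise $v$ joins the main group of $Q=Q(v)$, so $y(v)\le\pos(v)+\mu_Q(t)$. Hence $y(v)\le2\pos(v)$ or $y(v)\le2\mu_Q(t)$. Guests of the last kind contribute at most $\sum_Q4\mu_Q(t)^2=O(P(t))$.

We also need that the occupied seats of a cluster always form an initial segment of the levels. A block of level $h\ge1$ that is seated without moving sits directly above its predecessor. The first block to move at level $h$ must be ticketless, so from then on all seats of level $h-1$ are occupied. This proves the assertion.

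Say that a guest has \emph{class} $j$ if $2^j\le\ell(v)<2^{j+1}$, and let $c_j$ count the guests $v\le t$ of class $j$. Call such a guest \emph{small} if $y(v)\le2^{j-5}$. This requires $j\ge5$. Fix $j\ge5$ with $c_j>0$, and let $v_0$ be the first guest of class $j$. Let $\kappa$ count the parts with $|Q_{v_0-1}|<2^{j-5}$. There are at most $\kappa2^{j-5}$ small guests of class $j$.

By Lemma~\ref{lem:counts}, at least $\kappa-F_{j-2}(t)$ clusters have a free seat of level $j-2$ when $v_0$ arrives. In each of them, the seats contribute less than $2^{j-2}$ to a load of at least $2^j$. So each has more than $3\cdot2^{j-2}$ guests. Its guests numbered $2^{j-1}+1$ through $3\cdot2^{j-2}$ all have class $j-1$. It follows that $c_{j-1}\ge(\kappa-F_{j-2}(t))2^{j-2}$. The number of small guests of class $j$ is therefore at most $c_{j-1}/8+2^{j-5}F_{j-2}(t)$.

Every other guest of class $j$ has $2^j<32y(v)$. Summing over the classes gives
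\[
\sum_j2^jc_j\le32\sum y(v)+\frac14\sum_j2^jc_j+\frac12\sum_h4^hF_h(t).
\]
Hence $\sum\ell(v)\le2\sum_j2^jc_j=O(P(t))$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:master}}

\begin{proof}
By Lemma~\ref{lem:size}(c), the partition into groups has cost at most $\opt+O(W)$. We count the pairs that the output treats differently from this partition. They are of five types. Call a vertex seated if its block is seated.

\smallskip\noindent\emph{Type 1: same group, different clusters, at least one guest.} A guest $v\in X$ is in at most $|X|$ such pairs. Guests with $\pos(v)\le\nu_X$ contribute at most $\sum_X\nu_X|X|=O(W)$. For the others, Lemma~\ref{lem:size}(a) gives $|X|\le4\pos(v)\Psi(v)$. By Lemma~\ref{lem:guests}, the total is $O(W)$.

\smallskip\noindent\emph{Type 2: same group $X$, different clusters, both seated.} Let the two levels be $h_1<h_2$. Some block $(X,h)$ with $h_1<h\le h_2$ moved. Fewer than $2^h$ members of $X$ precede this block, so it accounts for at most $2^h|X|$ pairs. The total is at most $M$.

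\smallskip\noindent\emph{Type 3: different groups, same cluster $C$, both seated.} The two levels differ, say $h_1<h_2$. Let $X$ be the group of the vertex at level $h_2$. The seat of $C$ at level $h_1$ belongs to another group. So some block $(X,h)$ with $h_1<h\le h_2$ moved to $C$. The seats of $C$ below level $h$ carry fewer than $2^h$ vertices. Again the total is at most $M$.

\smallskip\noindent\emph{Type 4: different groups, same cluster, two guests.} There are at most $\sum_{v\text{ guest}}\ell(v)=O(W)$ such pairs.

\smallskip\noindent\emph{Type 5: different groups, same cluster $C$, one guest and one seated vertex.} Let $(X,h)$ be the highest block seated in $C$ at the end. The lower seats carry at most $2^h-1$ vertices, so $C$ has at most $|X|$ seated vertices. Also, $(X,h)$ is the last block of $X$, since a further block would have taken the next seat in $C$. Distinct clusters therefore give distinct groups $X$. We charge $|X|$ to each guest of $C$.

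Let $x=2^{h'}$ if the last block of $X$ to move has level $h'$, and let $x=0$ if no block of $X$ moves. The first $\max\{\nu_X,x\}$ guests of $C$ are charged at most $(\nu_X+x)|X|$. Over all clusters, this sums to $O(W)+M$.

Any later guest $v$ of $C$ has $\ell(v)\ge\max\{\nu_X,x\}$. If $v$ arrives before the last move of $X$, then $|X_v|\le x\le\ell(v)$. Otherwise, either $X_v$ is empty or the current block of $X$ is seated in $C$, and so $|X_v|\le2\ell(v)$. In each case, Lemma~\ref{lem:size}(a) gives $|X|\le8\ell(v)\Psi(v)$. By Lemma~\ref{lem:guests}, these charges sum to $O(W)$.

\smallskip
The cost of the output is thus at most $\opt+O(W)+3M$. Since $\opt\le\sum_vb(v)\Psi(v)$, the theorem follows from Lemmas~\ref{lem:moves} and~\ref{lem:price}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ub}}

\begin{proof}
Now the order is random, and the optimal clustering is fixed before it is drawn. By Theorem~\ref{thm:master}, it suffices to fix a bad pair and bound $\E[\Psi(v)]$, where $v$ is the step at which its later vertex arrives.

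We treat the two models together. In case (a), put $\eps=1$ and $r=\lfloor q/2\rfloor$. In case (b), put $r=\max\{3,\lceil\ln k\rceil\}$. For $j\ge0$, let $\theta_j=\eps2^{-j}$. In case (a), let $V_j$ be the set of vertices with timestamp at most $\theta_j$. In case (b), let $V_j$ be the set of the first $\lceil\theta_jn\rceil$ vertices. In both cases, $V_j$ is a prefix of the order, and it contains any two given vertices with probability at most $4\theta_j^2$.

Let $A_j$ be the event that $j$ is the least index for which $V_j$ does not contain both vertices of the pair. Almost surely one of these events occurs. On $A_j$ we have $\Psi(v)\le\Psi(|V_j|)$. Moreover, $\Pr[A_j]\le\pi_j:=16\cdot4^{-j}$. This is trivial for $j=0$, and for $j\ge1$ the event requires both vertices to lie in $V_{j-1}$.

Fix $j$, write $\theta=\theta_j$, and evaluate all growth factors at step $|V_j|$. Suppose that $\theta z\ge2$ and $g_Q>z$. Then $|Q\cap V_j|<\theta|Q|/2$, since otherwise $g_Q\le2/\theta$. Also $|Q|+1>z$, so $\theta|Q|\ge\theta z/2$. Fact~\ref{fact:tail} therefore gives $\Pr[g_Q>z]\le(64r/(\theta z))^r$. This bound is trivial when $\theta z<2$. Applying Markov's inequality to the number of parts with $g_Q>z$, we get
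\[
\Pr[g_{(i)}>z]\le(\gamma_i/z)^r,\qquad\text{where }\gamma_i=\frac{64r}{\theta}\Big(\frac ki\Big)^{1/r}.
\]
Whatever the dependence between $g_{(i)}$ and $A_j$, it follows that
\[
\E[g_{(i)}\mathbf 1_{A_j}]\le\int_0^\infty\min\{\pi_j,(\gamma_i/z)^r\}\,dz=\frac r{r-1}\,\gamma_i\,\pi_j^{1-1/r}
=O\Big(\frac r\eps\Big(\frac ki\Big)^{1/r}2^{-j(1-2/r)}\Big).
\]
Since $r\ge3$, we have $\sum_j2^{-j(1-2/r)}=O(1)$. Also $\sum_ii^{-1-1/r}\le r+1$. Dividing by $i$ and summing over $i$ and $j$ gives
\[
\E[\Psi(v)]=O\big(r^2k^{1/r}/\eps\big).
\]
This is the claimed bound in both cases.
\end{proof}

\appendix
\section{Unconstrained Correlation Clustering under Limited Independence}\label{app:cc}

We use a one-round version of \textsc{Pivot}. Truncated versions of \textsc{Pivot} were analyzed for uniformly random orders by Behnezhad, Charikar, Ma, and Tan~\cite{BCMT22}. A single round suits us because its analysis needs only min-wise estimates, of the kind proved by Indyk~\cite{Ind01}.

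\begin{proof}[Proof of Theorem~\ref{thm:cc}]
A vertex with no earlier neighbor is a \emph{pivot} and starts a cluster. Any other vertex joins the cluster of its earliest neighbor if that neighbor is a pivot. Otherwise it stays alone permanently.

Condition on the timestamps of one or two given vertices. The others remain $6$-wise independent. By Fact~\ref{fact:tail}, $x\ge1$ given other vertices all have timestamps above $\theta$ with probability at most $\min\{1,(96/(\theta x))^3\}$. Integrating over $\theta$, one given vertex precedes all $x$ of them with probability $O(1/x)$. Two given vertices both do so with probability $O(1/x^2)$.

Fix an optimal unconstrained clustering, with parts and bad pairs as before. We charge each disagreement $\{v,w\}$ of the algorithm that is not a bad pair to some bad pair.

Suppose that $\{v,w\}$ is a non-edge between different parts, inside the cluster of a pivot $u$. One of the edges $\{u,v\}$ and $\{u,w\}$ is bad, and we charge it. A bad edge is charged in this way at most $\deg(u)$ times through its endpoint $u$, and only if $u$ precedes all its neighbors. Its expected charge is $O(1)$.

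Suppose instead that $\{v,w\}$ is a cut edge inside a part $Q$. Let $u$ be the first vertex of $Q$. If $u$ is not a pivot, there is a bad edge $\{z,u\}$ both of whose ends precede $Q\setminus\{u\}$. We charge all cut edges of $Q$, at most $|Q|^2$, to it. For given $z$ and $u$, this happens with probability $O(1/|Q|^2)$.

If $u$ is a pivot, then one end of the cut edge, say $v$, is outside the cluster of $u$. Either $\{u,v\}$ is a bad non-edge, or there is a bad edge $\{z,v\}$ such that $z$ precedes all of $Q$. We charge the cut edges of $Q$ at $v$, at most $|Q|$, to this bad pair. For a given pair, each alternative has probability $O(1/|Q|)$.

So every bad pair has expected charge $O(1)$, and the expected cost is within a constant factor of the optimum.
\end{proof}

\end{document}
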